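\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bga}{\bm{\gamma}}

\begin{document}
\title{Optimal Power Flow with State Estimation in the Loop: A Short Proof of the Error Bound and the Limits of Its Hypotheses}
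\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Zhou, Zhao, Chen and Summers stated an asymptotic mean-square error bound for a primal-dual optimal power flow (OPF) solver driven by weighted least squares (WLS) state estimates. We prove this upper bound under their hypotheses, with a smaller constant, in two steps: we check that the gradient error is centered, and we expand one square. The first step shows that the hypotheses are very restrictive. With Gaussian noise and unconstrained WLS, their pathwise error assumption forces the network constraint function to be constant. The same proof works without that assumption when the constraints and the measurement model are affine. A two-bus example shows that the bound can fail if the estimate is confined to the feasible set, or if the pathwise assumption is weakened to a mean-square one. For gradient errors with bounded second moment, we give a replacement bound that includes a bias term.
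\end{abstract}

\begin{IEEEkeywords}
optimal power flow, state estimation, primal-dual gradient method, stochastic approximation, estimation bias.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{eedback} controllers for distribution networks act on electrical quantities of which only a few are measured. Guo \emph{et al.} \cite{guo}, extending \cite{guoacc}, supply the missing values by running state estimation (SE) at each step of a primal-dual optimal power flow (OPF) solver. Their main result \cite[Thm.~2]{guo} bounds the distance between the iterates $\bx^k$ and the saddle point $\bx^*$ of a regularized Lagrangian:
\begin{equation}\label{eq:target}
\limsup_{k\to\infty}\E\|\bx^{k}-\bx^*\|^2\le\frac{\rho+3\alpha}{2M/\epsilon-L^2}.
\end{equation}
Here $\epsilon<2M/L^2$ is the step size, and $M$ and $L$ are the monotonicity and Lipschitz constants of the gradient mapping. The constant $\alpha$ bounds the SE error in mean square, and $\rho$ is a pathwise bound on the mismatch with the nonlinear power flow.

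In \cite{guo}, \eqref{eq:target} is printed with an equality sign and then described as an upper bound. Equality cannot hold, since $\alpha$ and $\rho$ may be enlarged without changing the iterates, so we take the inequality as the statement. The published argument adds and subtracts three gradient mappings, and twice bounds the squared norm of a sum by the sum of the squared norms. This drops cross terms, which the triangle inequality does not permit. We know of no other proof of \eqref{eq:target}.

Two established techniques come close. The first treats the feedback error as a perturbation of a contraction and uses only its size \cite{pursuit,bernstein,cavraro}. The resulting error floor does not vanish as $\epsilon\to0$, so it does not give \eqref{eq:target}. The second is the classical mean-square recursion of stochastic approximation \cite{jiang,nemirovski,cevher}. It gives a floor of order $\epsilon$, but requires centered errors, and centering is not among the assumptions of \cite[Thm.~2]{guo}. Related work analyzes a Kalman filter in the loop with linear measurements \cite{picallo}, and feedback optimization with unbounded errors \cite{ospina}.

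This paper supplies the missing centering step and examines what happens without it.
\begin{itemize}
\item[1)] We prove \eqref{eq:target} under the hypotheses of \cite{guo}, over the whole step-size range, with $\alpha$ in place of $\rho+3\alpha$ and with a finite-time estimate. The recursion we use is the classical one, and we claim no novelty for it.
\item[2)] We show that those hypotheses admit only constant constraint functions. Our proof also covers affine constraints with affine measurements, where the pathwise assumption is not needed and the constraints may be active.
\item[3)] We show that \eqref{eq:target} is false under two natural modifications of the hypotheses, and we prove a bound for any gradient error with bounded second moment. That bias leaves a persistent error floor is well known for gradient methods \cite{ajalloeian}. Our example produces such a bias within the WLS loop from zero-mean Gaussian noise.
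\end{itemize}

Section~\ref{sec:problem} recalls the OPF problem. Section~\ref{sec:solver} describes the solver and states the bounds, which are proved in the Appendix. Section~\ref{sec:example} gives the example, and Section~\ref{sec:con} concludes.

\section{The Optimal Power Flow Problem}\label{sec:problem}
We use the model of \cite{guo} and keep its numbering of the assumptions. Let $\bz=(\mathbf{p},\mathbf{q})\in\R^{2N}$ collect the active and reactive injections at $N$ nodes. The problem is
\begin{equation}\label{eq:opf}
\min_{\bz\in\mathcal{Z}}\; C(\bz)\quad\text{s.t.}\quad \bg(\br(\bz))\le0,
\end{equation}
where $C(\bz)=\sum_{i=1}^N C_i(p_i,q_i)+C_0(\bz)$ and $\mathcal{Z}$ is a product of compact convex sets, one for each node. The vector $\br(\bz)\in\R^{N_r}$ holds the monitored electrical quantities, and $\bg:\R^{N_r}\to\R^{N_g}$ encodes their limits. All norms without a subscript are Euclidean, and $[\cdot]_{\mathcal{S}}$ denotes projection onto a closed convex set $\mathcal{S}$.

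\section{Primal-Dual Solver with Estimated States}\label{sec:solver}
\subsection{System Modelling}
The physical network responds according to a nonlinear power flow $f(\bz)$. The solver uses the fixed linearization
\begin{equation*}
\br(\bz)=\mathbf{A}\mathbf{p}+\mathbf{B}\mathbf{q}+\br_0 .
\end{equation*}
We write $\bga:=\bg\circ\br$ for the resulting constraint function on $\R^{2N}$, and $\bJ$ for its Jacobian.

\subsection{Regularized Lagrangian and Gradient Mapping}
\begin{assumption}\label{as:slater}
Some $\bz\in\mathcal{Z}$ satisfies $\bga(\bz)<0$.
\end{assumption}
\begin{assumption}\label{as:convex}
The costs $C_1,\dots,C_N$ are strongly convex, and $C_0$ and the components of $\bg$ are convex. All are continuously differentiable. The derivatives of the costs are bounded on $\mathcal{Z}$, and those of $\bg$ are bounded on $\R^{N_r}$.
\end{assumption}

Fix $\eta>0$, and let $\bx^*$ be the saddle point of
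\begin{equation*}
\mathcal{L}(\bz,\bmu)=C(\bz)+\bmu^\top\bga(\bz)-\tfrac{\eta}{2}\|\bmu\|^2
\end{equation*}
over $\bx=(\bz,\bmu)\in\mathcal{X}:=\mathcal{Z}\times\R_+^{N_g}$. The gradient mapping is
\begin{equation}\label{eq:phi}
\Phi(\bx)=\begin{bmatrix}\nabla C(\bz)+\bJ(\bz)^\top\bmu\\ \eta\bmu-\bga(\bz)\end{bmatrix}.
\end{equation}
The first-order conditions at the saddle point read $\Phi(\bx^*)^\top(\bx-\bx^*)\ge0$ for all $\bx\in\mathcal{X}$. Equivalently, for $\epsilon>0$,
\begin{equation}\label{eq:fixed}
\bx^*=[\bx^*-\epsilon\Phi(\bx^*)]_{\mathcal{X}}.
\end{equation}

The constants $M,L>0$ are part of the data of \eqref{eq:target}. By definition they satisfy, for all $\bx,\bx'\in\mathcal{X}$,
\begin{equation}\label{eq:ML}
\begin{aligned}
(\Phi(\bx)-\Phi(\bx'))^\top(\bx-\bx')&\ge M\|\bx-\bx'\|^2,\\
\|\Phi(\bx)-\Phi(\bx')\|&\le L\|\bx-\bx'\|.
\end{aligned}
\end{equation}
The step-size condition is
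\begin{equation}\label{eq:step}
0<\epsilon<2M/L^2 .
\end{equation}
Since \eqref{eq:ML} implies $M\le L$, this condition gives
\begin{equation*}
\Delta:=1-2\epsilon M+\epsilon^2L^2\in[0,1).
\end{equation*}

\subsection{State Estimation in the Loop}
At iteration $k$ the solver receives $\by^k=\bh(\bz^k)+\bxi^k$, where $\bh:\R^{2N}\to\R^{N_y}$. The noises $\bxi^k$ are independent zero-mean Gaussian vectors with a common invertible covariance $\bm{\Sigma}$. Put $\bW=\bm{\Sigma}^{-1}$ and $\|\mathbf{v}\|_{\bW}^2=\mathbf{v}^\top\bW\mathbf{v}$. The weighted least squares (WLS) estimate \cite[Eq.~(14)]{guo} is
\begin{equation}\label{eq:wls}
\hz^k\in\operatorname*{argmin}_{\bw\in\R^{2N}}\|\by^k-\bh(\bw)\|_{\bW}.
\end{equation}
The algorithm presupposes that a minimizer exists and is chosen measurably. Observability is obtained in \cite{guo} from pseudo-measurements at all nodes, which we write out as follows.

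\begin{assumption}\label{as:pseudo}
Every nodal injection has a pseudo-measurement; that is, $\bh(\bz)$ contains $\bz$ as a subvector.
\end{assumption}

From a given $\bx^0\in\mathcal{X}$, the algorithm \cite[Alg.~1, Eq.~(15)]{guo} performs the updates
\begin{equation}\label{eq:alg}
\begin{aligned}
\bz^{k+1}&=\big[\bz^k-\epsilon\big(\nabla C(\bz^k)+\bJ(\hz^k)^\top\bmu^k\big)\big]_{\mathcal{Z}},\\
\bmu^{k+1}&=\big[\bmu^k+\epsilon\big(\bga(\hz^k)-\eta\bmu^k\big)\big]_{\R_+^{N_g}}.
\end{aligned}
\end{equation}
In terms of $\Phi$, this is
\begin{equation}\label{eq:rec}
\bx^{k+1}=\big[\bx^k-\epsilon\big(\Phi(\bx^k)+\be^k\big)\big]_{\mathcal{X}}
\end{equation}
with the gradient error
\begin{equation}\label{eq:err}
\be^k=\begin{bmatrix}\big(\bJ(\hz^k)-\bJ(\bz^k)\big)^\top\bmu^k\\ \bga(\bz^k)-\bga(\hz^k)\end{bmatrix}.
\end{equation}

\subsection{Convergence Analysis}
The last two assumptions of \cite{guo} bound $\Phi-\overline{\Phi}$ and $\overline{\Phi}-\tilde{\Phi}$. The mappings $\overline{\Phi}$ and $\tilde{\Phi}$ arise from \eqref{eq:phi} when $\bga(\bz)$ in the second block is replaced by $\bga(\hz)$ and by $\bg(f(\bz))$, respectively. After the common terms cancel, the assumptions read as follows.

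\begin{assumption}\label{as:alpha}
For some $\alpha>0$ and all $k$,
\begin{equation*}
\E\|\bga(\hz^k)-\bga(\bz^k)\|^2\le\alpha .
\end{equation*}
\end{assumption}
\begin{assumption}\label{as:rho}
For some $\rho>0$ and all $k$, almost surely,
\begin{equation}\label{eq:rho}
\|\bga(\hz^k)-\bg(f(\bz^k))\|^2\le\rho .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:slater}--\ref{as:alpha} and \eqref{eq:ML}--\eqref{eq:step} hold. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{as:rho} holds, or
\item[(b)] $\bg$ and $\bh$ are affine.
\end{itemize}
Then the iterates of \eqref{eq:wls}--\eqref{eq:alg} satisfy, for every $k\ge0$,
\begin{equation}\label{eq:main}
\E\|\bx^k-\bx^*\|^2\le\Delta^k\|\bx^0-\bx^*\|^2+\frac{\alpha}{2M/\epsilon-L^2}.
\end{equation}
In particular, \eqref{eq:target} holds for every $\rho\ge0$. In case (a), moreover, $\bga$ is constant and the last term of \eqref{eq:main} may be omitted.
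\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The two cases play different roles.
\begin{itemize}
\item[1.] \emph{The original hypotheses:} Case (a) is the setting of \cite[Thm.~2]{guo}. The upper bound stated there is therefore true, but for a degenerate reason. Assumption~\ref{as:rho} cannot hold for any network constraint that depends on the injections.
\item[2.] \emph{The linear model:} Case (b) allows such constraints. It covers the voltage limits of \cite[Sec.~IV]{guo} combined with the linear measurement model of \cite[Sec.~III-F]{guo}, whose unbiasedness is noted there but not used in the convergence proof. If $\bH$ is the Jacobian of $\bh$, then Assumption~\ref{as:alpha} holds for any positive
\begin{equation*}
\alpha\ge\operatorname{tr}\big(\bJ(\bH^\top\bW\bH)^{-1}\bJ^\top\big),
\end{equation*}
because $\hz^k-\bz^k$ has covariance $(\bH^\top\bW\bH)^{-1}$; see \eqref{eq:lin}.
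\end{itemize}

\subsection{Estimation Bias Analysis}
Outside these two cases the gradient error need not be centered. Keeping the cross term then adds one term to the bound.

\begin{theorem}\label{thm:bias}
Let \eqref{eq:fixed}--\eqref{eq:step} hold. Let $\bx^k$ follow \eqref{eq:rec} from a given $\bx^0\in\mathcal{X}$, with any random errors such that, for some $\alpha,\beta\ge0$ and all $k$,
\begin{equation*}
\E\|\be^k\|^2\le\alpha,\qquad \E\big\|\E[\be^k\mid\bx^k]\big\|^2\le\beta^2 .
\end{equation*}
Then $d_k:=(\E\|\bx^k-\bx^*\|^2)^{1/2}$ satisfies
\begin{equation}\label{eq:bias}
\limsup_{k\to\infty}d_k\le\frac{\epsilon\beta}{1-\sqrt{\Delta}}+\sqrt{\frac{\alpha}{2M/\epsilon-L^2}}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:bias}.
\end{proof}

By Jensen's inequality one may always take $\beta=\sqrt{\alpha}$. For fixed $\alpha$ and $\beta$, the right side of \eqref{eq:bias} tends to $\beta/M$ as $\epsilon\to0$, since $\epsilon/(1-\sqrt\Delta)=(1+\sqrt\Delta)/(2M-\epsilon L^2)$.

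\begin{remark}[Other estimators]
If $\bg$ is affine, the first block of \eqref{eq:err} vanishes. Theorem~\ref{thm:bias} then applies to every estimator that satisfies Assumption~\ref{as:alpha}, including constrained and nonlinear ones. For nonlinear $\bg$, the constant $\alpha$ in Theorem~\ref{thm:bias} must account for both blocks of \eqref{eq:err}.
\end{remark}

\section{A Two-Bus Example}\label{sec:example}
There are two natural ways to make Assumption~\ref{as:rho} compatible with nonconstant constraints:
\begin{itemize}
\item[(i)] minimize over $\mathcal{Z}$ in \eqref{eq:wls}, so that the estimates respect the device limits;
\item[(ii)] keep \eqref{eq:wls}, but require \eqref{eq:rho} only in expectation.
\end{itemize}
Neither preserves the bound.

\begin{proposition}\label{prop:example}
Under either modification there is an instance that satisfies Assumptions~\ref{as:slater}--\ref{as:rho}, so modified, with $\alpha=\rho=1$, and \eqref{eq:ML} with $M=1$ and $L^2=2$, for which \eqref{eq:target} fails whenever $0<\epsilon\le1/51$.
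\end{proposition}
\begin{proof}
Connect one node to the substation by a lossless line and monitor the exported active power, so that $\br(\bz)=f(\bz)=p$. Take $\mathcal{Z}=[0,1]^2$, $C=C_1=\frac12(p^2+q^2)$, $\eta=1$, $\bh(\bz)=\bz$ and $\bm{\Sigma}=\mathbf{I}$. For a parameter $0<a\le1/20$, let
\begin{equation*}
g(r)=\begin{cases}r-a,& r\ge0,\\ a\,(\exp(r/a)-2),& r<0.\end{cases}
\end{equation*}
This function is convex and continuously differentiable, with $g(0)<0$, $0<g'\le1$ and $g(r)\ge\max\{r,0\}-2a$. Thus Assumptions~\ref{as:slater}--\ref{as:pseudo} hold. On $\mathcal{X}$ we have
\begin{equation*}
\Phi(p,q,\mu)=(p+\mu,\;q,\;\mu-p+a),
\end{equation*}
so $M=1$, $L^2=2$ and $\bx^*=0$.

The estimate of $p^k$ is $\hat p^k=[p^k+\xi_1^k]_{[0,1]}$ under (i), and $\hat p^k=p^k+\xi_1^k$ under (ii). Hence $|g(\hat p^k)-g(p^k)|$ is at most $1$ under (i), and at most $|\xi_1^k|$ under (ii). This verifies the remaining assumptions with $\alpha=\rho=1$.

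Start from $\bx^0=0$. If $\bz^k=0$, then
\begin{equation*}
\bz^{k+1}=\big[(-\epsilon g'(\hat p^k)\mu^k,\,0)\big]_{\mathcal{Z}}=0 .
\end{equation*}
So $\bz^k=0$ for all $k$, and in both cases $g(\hat p^k)\ge[\xi_1^k]_{[0,1]}-2a$. The standard normal density is below $2/5$, which gives
\begin{align*}
m:=\E\,[\xi_1^k]_{[0,1]}&=\int_0^1\Pr(\xi_1^k>t)\,dt\\
&>\int_0^1\Big(\frac12-\frac{2t}{5}\Big)dt=\frac{3}{10}.
\end{align*}
Projection onto $\R_+$ never decreases a number, so
\begin{equation*}
\E\mu^{k+1}\ge(1-\epsilon)\,\E\mu^k+\epsilon(m-2a).
\end{equation*}
For $0<\epsilon<1$ it follows that $\liminf_k\E\mu^k\ge m-2a>1/5$, and therefore
\begin{equation}\label{eq:lower}
\liminf_{k\to\infty}\E\|\bx^k-\bx^*\|^2\ge(m-2a)^2>\frac1{25}.
\end{equation}
The right side of \eqref{eq:target} equals $2\epsilon/(1-\epsilon)$, which is at most $1/25$ when $\epsilon\le1/51$.
\end{proof}

Under (i), $g$ is evaluated only on $[0,1]$, so the failure also occurs with the affine constraint $g(r)=r-a$. In that case $\be^k=(0,0,-[\xi_1^k]_{[0,1]})$, and Theorem~\ref{thm:bias} applies with $\beta=m$. Since $a$ may be arbitrarily small, \eqref{eq:lower} shows that the small-step limit $\beta/M$ of \eqref{eq:bias} cannot be reduced by any constant factor.

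\section{Conclusions and Outlook}\label{sec:con}
Under the hypotheses of \cite{guo}, the upper bound \eqref{eq:target} follows from a centering argument and one classical recursion, although those hypotheses force a constant constraint function. The same argument gives a bound of order $\epsilon$ for affine constraints with affine measurements. With a biased estimator, a smaller step need not remove the error. A useful next step would be to bound $\beta$ for WLS with AC measurement equations, in terms of the sensor locations and noise levels.

\begin{thebibliography}{99}
\bibitem{guo}
Y.~Guo, X.~Zhou, C.~Zhao, L.~Chen, and T.~H. Summers, ``Optimal power flow with state estimation in the loop for distribution networks,'' arXiv:2005.00345, 2020. Journal version: \emph{IEEE Syst. J.}, vol.~17, no.~3, pp.~3694--3705, 2023. Our numbering and comments refer to the arXiv text.

\bibitem{guoacc}
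Y.~Guo, X.~Zhou, C.~Zhao, Y.~Chen, T.~Summers, and L.~Chen, ``Solving optimal power flow for distribution networks with state estimation feedback,'' in \emph{Proc. Amer. Control Conf.}, pp.~3148--3155, 2020.

\bibitem{pursuit}
E.~Dall'Anese and A.~Simonetto, ``Optimal power flow pursuit,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~2, pp.~942--952, 2018.

\bibitem{bernstein}
A.~Bernstein and E.~Dall'Anese, ``Real-time feedback-based optimization of distribution grids: A unified approach,'' arXiv:1711.01627, 2017.

\bibitem{cavraro}
G.~Cavraro, A.~Bernstein, and E.~Dall'Anese, ``Demand response under stochastic, price-dependent user behavior,'' arXiv:2603.15983, 2026.

\bibitem{jiang}
H.~Jiang and H.~Xu, ``Stochastic approximation approaches to the stochastic variational inequality problem,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~6, pp.~1462--1475, 2008.

\bibitem{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

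\bibitem{cevher}
V.~Cevher and B.~C. V\~{u}, ``On the linear convergence of the stochastic gradient method with constant step-size,'' arXiv:1712.01906, 2017.

\bibitem{picallo}
M.~Picallo, S.~Bolognani, and F.~D\"orfler, ``Closing the loop: Dynamic state estimation and feedback optimization of power grids,'' arXiv:1909.02753, 2019.

\bibitem{ospina}
A.~M. Ospina, N.~Bastianello, and E.~Dall'Anese, ``Feedback-based optimization with sub-Weibull gradient errors and intermittent updates,'' arXiv:2109.06343, 2021.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: $\be^k$ has mean zero, is independent of $\bx^k$, and satisfies $\E\|\be^k\|^2\le\alpha$.}

In case (a), fix $\bw\in\R^{2N}$. By \eqref{eq:wls} and the triangle inequality,
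\begin{equation*}
\|\bh(\hz^0)-\bh(\bw)\|_{\bW}\le2\|\by^0-\bh(\bw)\|_{\bW}.
\end{equation*}
The vector on the left contains $\hz^0-\bw$ by Assumption~\ref{as:pseudo}, and $\by^0$ has an everywhere positive density. Hence $\hz^0$ falls in each neighborhood of $\bw$ with positive probability. By \eqref{eq:rho} and continuity, $\|\bga(\bw)-\bg(f(\bz^0))\|^2\le\rho$. Each component of $\bga$ is thus bounded on all of $\R^{2N}$. Being convex, it lies above its tangent planes, so these all have zero slope. Therefore $\bga$ is constant and $\be^k=0$.

In case (b), the Jacobian $\bH$ of $\bh$ has full column rank by Assumption~\ref{as:pseudo}. The normal equations of \eqref{eq:wls} give
\begin{equation}\label{eq:lin}
\hz^k-\bz^k=(\bH^\top\bW\bH)^{-1}\bH^\top\bW\bxi^k .
\end{equation}
Since $\bJ$ is constant, $\be^k=(0,\,-\bJ(\hz^k-\bz^k))$ is a fixed linear function of $\bxi^k$. It is therefore centered and independent of $\bx^k$, and Assumption~\ref{as:alpha} bounds its second moment.

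\emph{Step 2: the recursion.}
Put $\bu^k=\bx^k-\bx^*-\epsilon(\Phi(\bx^k)-\Phi(\bx^*))$. By \eqref{eq:ML},
\begin{equation}\label{eq:contract}
\|\bu^k\|^2\le\Delta\|\bx^k-\bx^*\|^2 .
\end{equation}
Projection is nonexpansive, so \eqref{eq:fixed} and \eqref{eq:rec} give
\begin{equation}\label{eq:onestep}
\|\bx^{k+1}-\bx^*\|\le\|\bu^k-\epsilon\be^k\| .
\end{equation}
In particular, all second moments are finite, by induction. Square \eqref{eq:onestep} and take expectations. The cross term vanishes by Step~1, because $\bu^k$ is a function of $\bx^k$. Thus
\begin{equation*}
\E\|\bx^{k+1}-\bx^*\|^2\le\Delta\,\E\|\bx^k-\bx^*\|^2+\epsilon^2\alpha .
\end{equation*}
Iterating gives \eqref{eq:main}, since $\epsilon^2/(1-\Delta)=1/(2M/\epsilon-L^2)$. In case (a) we have $\be^k=0$, and the term $\epsilon^2\alpha$ is absent.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
\begin{proof}
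Let $c=\sqrt\Delta$. Inequalities \eqref{eq:contract} and \eqref{eq:onestep} hold for any errors. Conditioning on $\bx^k$ and applying the Cauchy--Schwarz inequality gives $|\E[(\bu^k)^\top\be^k]|\le c\,d_k\beta$. Hence
\begin{equation*}
d_{k+1}^2\le(c\,d_k+\epsilon\beta)^2+\epsilon^2\alpha .
\end{equation*}
Put $s=\epsilon\beta/(1-c)$, so that $cs+\epsilon\beta=s$. Define $t_k\ge0$ by $t_0=d_0$ and $t_{k+1}^2=c^2t_k^2+\epsilon^2\alpha$. If $d_k\le s+t_k$, then, since $ct_k\le t_{k+1}$,
\begin{equation*}
d_{k+1}^2\le(s+ct_k)^2+\epsilon^2\alpha\le(s+t_{k+1})^2 .
\end{equation*}
By induction, $d_k\le s+t_k$ for all $k$. Finally, $t_k^2\to\epsilon^2\alpha/(1-\Delta)$, which gives \eqref{eq:bias}.
\end{proof}

\end{document}
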